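# DIRECTIONAL STABILITY AND SUPER-REGULARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The directional stability theorem of Arutyunov, Avakov and Izmailov is an error bound for systems with a convex constraint set. We determine how far convexity can be relaxed. In Banach spaces, under a regularity condition equivalent to theirs for convex sets, the localized form of the theorem holds for all directionally super-regular sets. If one additional convex conic constraint is allowed, it fails for every other closed set, even with an arbitrary modulus in place of the linear one. With the same additional constraint, the original nonlocalized form holds at all points only for convex sets. In Euclidean spaces we find the exact class without additional constraints; among epigraphs of Lipschitz functions it consists of the super-regular sets. We also construct Clarke regular sets, arbitrarily close to a given convex body, for which the localized estimate under right-hand side perturbations holds only if it is vacuous or Robinson's condition is satisfied. In contrast, the main sensitivity estimate derived from the theorem extends to all closed semialgebraic sets.

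**Key words.** Directional regularity, directional metric regularity, super-regular set, subsmooth set, Clarke regularity, error bound, sensitivity.

**AMS subject classifications.** 49J53, 49K40, 90C31.

## 1 Introduction. Directional Regularity without Convexity

Consider the parametric feasible set

$$D(\sigma)=\{x\in X\mid F(\sigma,x)\in Q\},$$

where $X$ and $Y$ are Banach spaces, $Q\subset Y$ is closed, and $\sigma$ ranges over a topological space $\Sigma$. Fix $\sigma_0\in\Sigma$ and $x_0\in D(\sigma_0)$. Every mapping $F$ below is assumed to be Fréchet-differentiable in $x$ near $(\sigma_0,x_0)$, with $F$ and $\partial F/\partial x$ continuous at this point. We write

$$y_0=F(\sigma_0,x_0),\qquad A=\frac{\partial F}{\partial x}(\sigma_0,x_0).$$

Balls $B_\delta(z)$ are closed, and $\operatorname{cone}S=\{ts\mid t\ge0,\ s\in S\}$.

Suppose that $Q$ is convex and that

$$0\in\operatorname{int}(y_0+\operatorname{im}A-\operatorname{cone}\{\bar y\}-Q)\tag{1.1}$$

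for some $\bar y\in Y$. Improving on [2], Arutyunov, Avakov and Izmailov [1, Theorem 2.1] proved that there are $c,\delta>0$ for which

$$\operatorname{dist}(x,D(\sigma))\le c\operatorname{dist}(F(\sigma,x),Q)\tag{1.2}$$

whenever $(\sigma,x)$ is near $(\sigma_0,x_0)$ and

$$F(\sigma,x)\in Q-\operatorname{cone}B_\delta(\bar y).\tag{1.3}$$

For convex $Q$, an equivalent statement results [1, Proposition 2.2] if (1.3) is replaced by its localized form

$$F(\sigma,x)\in Q\cap B_\varepsilon(y_0)-\operatorname{cone}B_\delta(\bar y).\tag{1.4}$$

We call the system $F(\sigma,x)\in Q$ *stable in the direction* $\bar y$ if there are a neighborhood $U$ of $\sigma_0$ and $\varepsilon,\delta,c>0$ such that (1.2) holds for all $(\sigma,x)\in U\times B_\varepsilon(x_0)$ satisfying (1.4).

The case $\bar y=0$ is Robinson's stability theorem. It is well known to extend to all closed sets once the constraint qualification is suitably stated. We ask which closed sets admit such an extension for all directions. The appropriate form of (1.1) is the following.

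**Definition 1.1** The system is *regular in the direction* $\bar y$ if there are $\kappa,\gamma,r>0$ such that, for all $p\in Q\cap B_r(y_0)$, $t\in(0,r]$ and $\eta\in B_\gamma(\bar y)$,

$$p+t(A\xi-\eta)\in Q\quad\text{for some }\xi\in B_\kappa(0).\tag{1.5}$$

This is equivalent to (1.1) for convex $Q$, and to a multiplier condition for finite-dimensional $Y$ (Proposition 2.1). No weaker condition on $(A,Q,\bar y)$ could serve. Indeed, if the linearized system $\sigma+Ax\in Q$ is stable at $(y_0,0)$ in the direction $\bar y$, then (1.5) follows by taking $\sigma=p-t\eta$ and $x=0$.

We say that $Q$ has the *directional stability property* at $y_0$ if every system with constraint set $Q$ and base value $y_0$ is stable in each direction in which it is regular. Not every set has this property.

**Example 1.1** Let $Q=\{y\in\mathbf R^3\mid y_1,y_2\ge0,\ y_1y_2=0,\ y_3\le0\}$ and $F(\sigma,x)=(x_1,x_2,\sigma-x_2)$. By Proposition 2.1(b), the system is regular at the origin in the direction $\bar y=(-1,1,0)$. If $x=(a,0)$, where $a$ and $\sigma/a$ are small and positive, then (1.4) holds because $(0,a,0)\in Q$. The residual in (1.2) is $\sigma$, while the left-hand side is at least $a$.

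We say that a system has *no error bound in the direction* $\bar y$ if, for all $U,\varepsilon,\delta$, there is a sequence in $U\times B_\varepsilon(x_0)$ satisfying (1.4) along which the residual tends to zero while $\operatorname{dist}(x,D(\sigma))$ stays away from zero. This excludes Hölder estimates, and estimates with any other modulus.

The property of $Q$ that decides the matter compares chords with tangents. For $p\in Q$ and $u\in Y$, put

$$\ell(p;u)=\liminf_{s\downarrow0}\frac{\operatorname{dist}(p+su,Q)}{s},$$

$$P_\delta(u)=\{p\in Q\cap B_\delta(y_0)\mid \operatorname{dist}(p+tu,Q)\le\delta t\ \text{ for some }t\in(0,\delta]\}.$$

**Definition 1.2** The set $Q$ is *super-regular at $y_0$ in the direction* $u$ if for each $\beta>0$ there is $\delta>0$ such that $\ell(p;u)\le\beta$ for all $p\in P_\delta(u)$. It is *directionally super-regular at* $y_0$ if this holds for every $u\in Y$.

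In Euclidean spaces this is exactly the super-regularity that Lewis, Luke and Malick [14] introduced for the analysis of alternating projections (Proposition 2.2). It covers amenable and prox-regular sets, and is closely related to subsmoothness [3, 9]. In any Banach space it follows from Shapiro's condition [17] that $\operatorname{dist}(q-p,T_Q(p))=o(\|q-p\|)$ as $p,q\to y_0$ in $Q$, where $T_Q$ is the contingent cone. Imposing such conditions one direction at a time follows Georgiev's treatment of submonotonicity [11].

Directional metric regularity in the sense of [1] was developed further by Ioffe [13] and by Ngai and Théra [15]. The latter paper gives slope characterizations for general closed multifunctions, but its coderivative criterion assumes convex values. Directional openness and its stability are available without convexity; see [7] and the recent work [10]. Openness controls the distance to the solution set by a residual measured along the admissible directions, which can be much larger than the residual in (1.2). Gfrerer's notion [12] is different, since it restricts the direction from the base point. To our knowledge, the class of sets for which the theorem of [1] holds has not been identified before.

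In Section 2 we prove that directional super-regularity is sufficient. Section 3 contains the converse results and the examples, which are the main contribution. In infinite dimensions the converse results use one additional convex constraint, and we do not claim them without it. In Section 4 we examine the sensitivity estimates of [1] for nonconvex sets.

We use Ekeland's principle in the following form. Let $\varphi\ge0$ be continuous on a complete metric space with metric $\varrho$. For any starting point $w$ and any *slope* $\mu>0$, there is a point $\hat w$ that minimizes $\varphi+\mu\varrho(\cdot,\hat w)$ and satisfies $\varphi(\hat w)+\mu\varrho(\hat w,w)\le\varphi(w)$.

## 2 Directional Stability Theorem for Super-Regular Sets

We begin with equivalent forms of the two definitions. For Euclidean $Y$ we follow [16]. A vector $n$ is a proximal normal to $Q$ at $p\in Q$ if, for some $M\ge1$,

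$$\langle n,q-p\rangle\le M\|q-p\|^2\quad\forall\,q\in Q.\tag{2.1}$$

The limiting normal cone $N_Q(p)$ consists of the limits of proximal normals at points tending to $p$. The set $Q$ is Clarke regular at $p$ if $N_Q(p)$ is the polar of $T_Q(p)$, and then $T_Q(p)$ is convex.

The next lemma is a standard viability argument; compare [8].

**Lemma 2.1** *Let $Y$ be Euclidean, $p\in Q$, $w\in Y$, $a,t>0$ and $R=a\|A\|+\|w\|$. Suppose that $a\|A^*n\|>\langle n,w\rangle$ for all unit $n\in N_Q(q)$ and all $q\in Q\cap B_{2Rt}(p)$. Then $p+t(A\xi+w)\in Q$ for some $\xi\in B_{2a}(0)$.*

**Proof.** The set $K=\operatorname{cl}A(B_a(0))+w$ is compact and convex. It lies in $A(B_{2a}(0))+w$, since $A(B_a(0))$ is a neighborhood of zero in $\operatorname{im}A$. Let $\varphi(s)$ be the distance between $p+sK$ and $Q$. This function is continuous, and $0\le\varphi(s)\le Rs$.

Suppose that $\varphi(s)>0$ for some $s<t$. Let $z\in p+sK$ and $q\in Q$ realize this distance. Then $\|q-p\|\le2Rt$, and $n=(z-q)/\varphi(s)$ is a unit normal at $q$. By assumption, $\langle n,v\rangle<0$ for some $v\in K$. Since $z+s'v\in p+(s+s')K$, we get $\varphi(s+s')<\varphi(s)$ for small $s'>0$.

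If $\varphi(t)$ were positive, this would be impossible at the last $s<t$ with $\varphi(s)=\varphi(t)/2$. Hence $\varphi(t)=0$. ∎

**Proposition 2.1** (a) *If $Q$ is convex, regularity in the direction $\bar y$ is equivalent to* (1.1).

(b) *If $Y$ is Euclidean, it is equivalent to*

$$\langle n,\bar y\rangle>0\quad\forall\,n\in N_Q(y_0)\cap\ker A^*,\ n\ne0.\tag{2.2}$$

*If in addition $Q$ is Clarke regular at $y_0$, this means that $\bar y\in\operatorname{int}(\operatorname{im}A-T_Q(y_0))$.*

**Proof.** (a) By [1, Proposition 2.1], condition (1.1) holds if and only if $\theta\bar y\in\operatorname{int}(y_0+\operatorname{im}A-Q)$ for some $\theta\ge0$, and we may take $\theta>0$. This inclusion follows from (1.5) with $p=y_0$.

Conversely, given this inclusion, the Robinson–Ursescu open mapping theorem [5, Theorem 2.70] yields $\rho,R>0$ with $B_{2\rho}(\theta\bar y)\subset y_0+A(B_R(0))-Q$. Apply this to $\theta\eta+y_0-p$, where $p\in Q\cap B_\rho(y_0)$ and $\eta\in B_{\rho/\theta}(\bar y)$. We obtain (1.5) with $t=\theta$ and $\kappa=R/\theta$. Convexity extends it to all $t\in(0,\theta]$.

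(b) Let the system be regular, and let $n$ be a unit proximal normal at a point $p$ near $y_0$. Put $\eta=\bar y-\gamma n$ in (1.5), use (2.1), and let $t\downarrow0$. This gives

$$\kappa\|A^*n\|+\langle n,\bar y\rangle\ge\gamma.\tag{2.3}$$

Passing to the limit, we obtain (2.2).

Conversely, (2.2) implies that for some $\kappa,\gamma>0$, inequality (2.3) holds strictly for all unit normals at points near $y_0$. Otherwise, taking $\kappa=k$ and $\gamma=1/k$, we would find a limiting unit normal violating (2.2). Lemma 2.1 with $w=-\eta$ now gives (1.5), with $2\kappa$ in place of $\kappa$.

The last assertion is the dual description of the interior of a convex cone. ∎

For Euclidean $Y$, call $(n,u)$ a *normal–chord pair* of $Q$ at $y_0$ if there are $\delta_k\to0$, $p_k\in P_{\delta_k}(u)$ and $n_k\in N_Q(p_k)$ with $n_k\to n$. In this case $n\in N_Q(y_0)$, and

$$q_k=p_k+t_ku_k\in Q\quad\text{for some } t_k>0,\ t_k\to0,\ u_k\to u.\tag{2.4}$$

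All points of $Q$ sufficiently close to a point of $P_\delta(u)$ belong to $P_{2\delta}(u)$. Hence the normals $n_k$ can always be taken proximal.

Recall from [14, Section 4] that $Q$ is *super-regular* at $y_0$ if, for each $\beta>0$, one has $\langle n,q-p\rangle\le\beta\|n\|\|q-p\|$ for all $p,q\in Q$ near $y_0$ and all $n\in N_Q(p)$.

**Proposition 2.2** *For Euclidean $Y$ the following are equivalent:*

(a) *$Q$ is directionally super-regular at $y_0$;*

(b) *$\langle n,u\rangle\le0$ for every normal–chord pair $(n,u)$;*

(c) *$Q$ is super-regular at $y_0$.*

**Proof.** (a) ⇒ (b). Apply (2.1) to a point of $Q$ nearest to $p_k+su$, and let $s\downarrow0$. This gives $\langle n_k,u\rangle\le\|n_k\|\,\ell(p_k;u)\to0$.

(b) ⇒ (a). Suppose that $\ell(p_k;u)>\beta>0$ with $p_k\in P_{1/k}(u)$. The Lipschitz function $\varphi(s)=\operatorname{dist}(p_k+su,Q)$ vanishes at zero and exceeds $\beta s$ for small $s>0$. So there are arbitrarily small $s>0$ with $\varphi(s)>0$ and $\varphi'(s)>\beta$.

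Let $p_k'\in Q$ be nearest to $p_k+su$, and let $n_k$ be the corresponding unit normal. The smooth majorant $s'\mapsto\|p_k+s'u-p_k'\|$ touches $\varphi$ at $s$, so $\langle n_k,u\rangle=\varphi'(s)>\beta$. For small $s$ we have $p_k'\in P_{2/k}(u)$. A cluster point of $\{n_k\}$ therefore contradicts (b).

(c) ⇒ (b) follows from (2.4). For (b) ⇒ (c), take sequences violating (c) with $\|n_k\|=1$, put $t_k=\|q_k-p_k\|$, and pass to convergent subsequences. ∎

We return to Banach spaces.

**Lemma 2.2** *Let the system be regular in the direction $\bar y$. Suppose that there are $a,\rho>0$ such that, for each $p\in P_\rho(\bar y)$ and each unit $v\in Y$, there are arbitrarily small $s>0$ with*

$$p+s(A\xi+v)\in Q\quad\text{for some }\xi\in B_a(0).\tag{2.5}$$

*Then the system is stable in the direction $\bar y$.*

**Proof.** Choose $\lambda>0$ with $\lambda\kappa\le\gamma/2$ and $\lambda a\le1/4$. By the mean value theorem, there is $r_0>0$ such that $F(\sigma,\cdot)-A$ is $\lambda$-Lipschitz on $B_{r_0}(x_0)$ for all $\sigma$ near $\sigma_0$. Take $0<\delta\le\min\{\gamma,\rho\}/2$, with $\delta\le\|\bar y\|/2$ if $\bar y\ne0$.

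Let $(\sigma,x)\in U\times B_\varepsilon(x_0)$ satisfy (1.4), and assume that $z=F(\sigma,x)\notin Q$. Then

$$q=z+t\eta\in Q,\qquad t>0,\quad\eta\in B_\delta(\bar y).$$

By shrinking $U$ and $\varepsilon$ we can make $t$ uniformly small. Indeed, for $\bar y\ne0$ we have $t\le2\|q-z\|/\|\bar y\|$. For $\bar y=0$ we may take $q=y_0$ and $t=\|z-y_0\|/\delta$. All points constructed below lie within a fixed multiple of $t$ from $x$ or $z$. We may therefore assume that $t\le\min\{r,\rho\}$, and that these points lie in $B_{r_0/2}(x_0)$ and $B_{\min\{r,\rho\}}(y_0)$, respectively.

*Step 1.* We first prove that

$$\operatorname{dist}(x,D(\sigma))\le\kappa t.\tag{2.6}$$

This is a Lyusternik iteration with decreasing shifts along $\bar y$, as in the proof of [1, Theorem 3.1]. Put $t_j=2^{-j}t$, $x^0=x$ and $\eta^0=\eta$. Suppose that

$$q^j=F(\sigma,x^j)+t_j\eta^j\in Q,\qquad\eta^j\in B_{\gamma/2}(\bar y).$$

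Since $2\eta^j-\bar y\in B_\gamma(\bar y)$, condition (1.5) gives $\xi^j\in B_\kappa(0)$ with

$$q^{j+1}=q^j+t_{j+1}(A\xi^j-2\eta^j+\bar y)\in Q.$$

Set $x^{j+1}=x^j+t_{j+1}\xi^j$. Then

$$\|q^{j+1}-F(\sigma,x^{j+1})-t_{j+1}\bar y\|\le\lambda\kappa t_{j+1}\le\gamma t_{j+1}/2,$$

so the construction continues. The points $x^j$ converge to a point of $D(\sigma)\cap B_{\kappa t}(x)$.

*Step 2.* Put $\Delta=\operatorname{dist}(z,Q)$ and $b=1+a+a\|A\|$. If $6b\Delta>\delta t$, then (2.6) gives (1.2) with $c=6b\kappa/\delta$.

Now let $6b\Delta\le\delta t$. Choose $p^0\in Q$ with $\|z-p^0\|\le2\Delta$. Apply Ekeland's principle to $\varphi(x',p)=\|F(\sigma,x')-p\|$ on $B_{r_0}(x_0)\times Q$, with the sum metric, starting point $(x,p^0)$ and slope $1/(2b)$. The resulting point satisfies

$$\|\hat x-x\|+\|\hat p-p^0\|\le4b\Delta.$$

Hence $\|\hat p-z\|\le6b\Delta\le\delta t$ and $\|\hat p+t\bar y-q\|\le2\delta t$. Thus $\hat p\in P_\rho(\bar y)$.

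Suppose that $\varphi(\hat x,\hat p)>0$. Use (2.5) at $\hat p$ with $v=(F(\sigma,\hat x)-\hat p)/\varphi(\hat x,\hat p)$. For small $s$, the point $(\hat x+s\xi,\ \hat p+s(A\xi+v))$ is within $bs$ of $(\hat x,\hat p)$, and the value of $\varphi$ there is smaller by at least $s-\lambda as\ge3s/4$. Ekeland's principle allows a decrease of at most $s/2$. Therefore $\hat x\in D(\sigma)$, and (1.2) holds with $c=4b$. ∎

**Theorem 2.1** *Let the closed set $Q$ be super-regular at $y_0$ in the direction $\bar y$, and let the system be regular in this direction. Then the system is stable in the direction $\bar y$.*

**Proof.** Choose $\rho\in(0,r)$ so that $\ell(p;\bar y)\le\gamma/4$ on $P_\rho(\bar y)$. Let $p\in P_\rho(\bar y)$ and $\|v\|=1$. There are arbitrarily small $s>0$ such that $p'=p+s\eta'\in Q$ for some $\eta'\in B_{\gamma/2}(\bar y)$. Apply (1.5) at $p'$ with $t=s$ and $\eta=\eta'-\gamma v/2$. We obtain

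$$p+s(A\xi+\gamma v/2)\in Q,\qquad\|\xi\|\le\kappa.$$

After rescaling $s$, this is (2.5) with $a=2\kappa/\gamma$. Lemma 2.2 completes the proof. ∎

Every closed set is super-regular in the direction $0$, which explains why Robinson's theorem needs no convexity. For convex $Q$, the quotient $\operatorname{dist}(p+su,Q)/s$ is nondecreasing in $s$, so Definition 1.2 holds with $\delta=\beta$. The same observation, with the maximum norm on the product, shows that directional super-regularity is preserved by products with closed convex sets.

## 3 Necessity of Super-Regularity

Let $\mathcal L=\{(z,s)\in Y\times\mathbf R\mid\|z\|\le s\}$. In the next two theorems, products carry the maximum norm.

**Theorem 3.1** *Let $Q$ be a closed subset of a Banach space $Y$, and let $y_0\in Q$.*

(a) *If $Q$ is directionally super-regular at $y_0$, then $Q\times C$ has the directional stability property at $(y_0,c_0)$ for every closed convex subset $C$ of a Banach space and every $c_0\in C$.*

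(b) *Otherwise there is a system $\sigma+Ax\in Q\times\mathcal L$, with $A$ linear and base value $(y_0,0)$, that is regular in some direction and has no error bound in that direction.*

**Proof.** Part (a) follows from Theorem 2.1 and the remark after it.

For (b), there are $u\in Y$, $\beta>0$ and $p_k\in P_{1/k}(u)$ with $\ell(p_k;u)>\beta$. Choose $q_k,t_k,u_k$ as in (2.4). Let $X=Y\times\mathbf R$, $x_0=0$, $\sigma_0=(y_0,0)$, and

$$A(z,s)=(su+\beta z,\ (z,s)),\qquad\bar y=(u,0).\tag{3.1}$$

Take $\gamma>0$ with $\gamma/\beta+2\gamma\le1$. Given $\eta=(u+v,(w,\theta))\in B_\gamma(\bar y)$, put $\xi=(v/\beta,1)$. Then $\|\xi\|\le1$ and

$$A\xi-\eta=(0,\ (v/\beta-w,\ 1-\theta))\in\{0\}\times\mathcal L.$$

Since $\mathcal L$ is a convex cone, (1.5) holds at every point of $Q\times\mathcal L$. The system is therefore regular in the direction $\bar y$.

Now take $x=0$ and $\sigma=(p_k,(0,-\tau))$ with $\tau>0$. The residual is at most $\tau$. Moreover,

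$$(q_k,0)-\sigma=t_k\,(u_k,\ (0,\tau/t_k)).$$

So, given $U,\varepsilon,\delta$, we can fix $k$ such that $\sigma\in U$ and (1.4) holds for all small $\tau$.

If $(z,s)\in D(\sigma)$, then $\|z\|\le s-\tau$ and $p_k+su+\beta z\in Q$. Hence $s>0$ and $\operatorname{dist}(p_k+su,Q)\le\beta s$. Since $\ell(p_k;u)>\beta$, this forces $s\ge s_k$ for some $s_k>0$ independent of $\tau$. Thus $\operatorname{dist}(0,D(\sigma))\ge s_k$ as $\tau\downarrow0$. ∎

The same system shows that the localization in (1.4) is unavoidable.

**Theorem 3.2** *A closed subset $Q$ of a Banach space is convex if and only if it has the following property. For every $y_0\in Q$, every system with constraint set $Q\times\mathcal L$ and base value $(y_0,0)$, and every direction $\bar y$ in which the system is regular, there are $c,\delta>0$ such that* (1.2) *holds near the base point under the nonlocalized condition* (1.3).

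**Proof.** Convex sets have this property by Proposition 2.1(a) and the theorem of [1].

Assume the property, and suppose that $\ell(p;q-p)>\beta>0$ for some $p,q\in Q$. Use (3.1) with $y_0=p$ and $u=q-p$. The preceding argument, with $p_k=p$, $q_k=q$ and $t_k=1$, violates (1.2) under (1.3). Therefore

$$\ell(p;q-p)=0\quad\forall\,p,q\in Q.\tag{3.2}$$

That (3.2) implies convexity is a classical kind of fact (compare [6]), and we include a proof.

Let $y^1,y^2\in Q$, $z_\lambda=y^1+\lambda(y^2-y^1)$ and $\epsilon>0$. Put $R=\|y^2-y^1\|+\epsilon+1$. Apply Ekeland's principle to

$$\varphi(p,\lambda)=\|p-z_\lambda\|+\epsilon(1/2-\lambda)$$

on $Q\times[0,1/2]$, with starting point $(y^1,0)$ and slope $\epsilon/(4R)$. The resulting point $(p,\lambda)$ has $\varphi(p,\lambda)\le\epsilon/2$.

Suppose that $\lambda<1/2$. By (3.2), along a sequence $s\downarrow0$ there are points $p'=p+s(y^2-p)+o(s)$ in $Q$. With $\lambda'=\lambda+s(1-\lambda)$ we have $p'-z_{\lambda'}=(1-s)(p-z_\lambda)+o(s)$. Thus $\varphi$ decreases by at least $\epsilon s/2+o(s)$ over a distance of at most $Rs+o(s)$, which is impossible.

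So $\lambda=1/2$ and $\operatorname{dist}(z_{1/2},Q)\le\epsilon/2$. Since $\epsilon$ is arbitrary, the closed set $Q$ contains the midpoints of its chords and is convex. ∎

For the rest of the paper, $Y$ is Euclidean. The additional constraint can then be dispensed with.

**Lemma 3.1** *Let $G:X\to Y$ be continuously differentiable near $x_0$, with $G(x_0)=y_0$ and $G'(x_0)=A$. If $(n,\bar y)$ is a normal–chord pair with $n\ne0$ and $A^*n=0$, then the system $G(x)-\sigma\in Q$ is not stable at $(0,x_0)$ in the direction $\bar y$.*

**Proof.** We may assume that $n$ and the proximal normals $n_k$ are unit vectors. Take $\sigma=y_0-p_k-\tau n_k$. By (2.4),

$$G(x_0)-\sigma=p_k+\tau n_k=q_k-t_k(u_k-\tau n_k/t_k).\tag{3.3}$$

Thus (1.4) holds for each large $k$ and all sufficiently small $\tau>0$. Stability would give points $x_\tau\in B_{2c\tau}(x_0)$ with

$$p_k+\tau n_k+A(x_\tau-x_0)+o(\tau)\in Q.$$

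Using (2.1) and letting $\tau\downarrow0$, we obtain $1\le2c\|A^*n_k\|$. This contradicts $A^*n_k\to0$. ∎

**Theorem 3.3** *A closed subset $Q$ of a Euclidean space has the directional stability property at $y_0$ if and only if*

$$-n\in N_Q(y_0)\quad\text{for every normal–chord pair }(n,u)\text{ with }\langle n,u\rangle>0.\tag{3.4}$$

*If* (3.4) *fails, there are an affine mapping and a regular direction in which the system is unstable under right-hand side perturbations, and has no error bound under $C^1$-small perturbations.*

**Proof.** Assume (3.4), and let a system be regular in the direction $\bar y$. We claim that there are $a,\rho>0$ such that $a\|A^*n\|>1$ for all unit normals at points of $P_{2\rho}(\bar y)$.

Otherwise there is a normal–chord pair $(n,\bar y)$ with $\|n\|=1$ and $A^*n=0$. By (2.2), $\langle n,\bar y\rangle>0$. Then $-n\in N_Q(y_0)$ by (3.4), and (2.2) applied to $-n$ gives the opposite inequality. This proves the claim.

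Lemma 2.1 with $w=v$ now gives (2.5) on $P_\rho(\bar y)$, with $2a$ in place of $a$. Stability follows from Lemma 2.2.

Conversely, let $(n,u)$ violate (3.4), with $n$ and the proximal normals $n_k$ of unit length. Take $X=n^\perp$, $x_0=0$ and $G(x)=y_0+x$. Then $N_Q(y_0)\cap\ker A^*=\operatorname{cone}\{n\}$. The system $G(x)-\sigma\in Q$ is regular in the direction $u$ by (2.2), and unstable in it by Lemma 3.1.

For the last assertion, let $\Sigma$ be the space of bounded $C^1$ mappings $X\to Y$ with bounded derivative, equipped with the $C^1$ norm. Put $F(\sigma,x)=y_0+x+\sigma(x)$ and $\sigma_0=0$. Let $M_k$ be the constant in (2.1) for $n_k$, and let $r_k=1/(3kM_k)$. Fix a smooth compactly supported function $\chi$ on $X$ equal to $1$ on the unit ball. Define

$$\sigma_{k,\tau}(x)=p_k-y_0+\Big(\chi(x/r_k)\big(3M_k\|x\|^2-\langle n_k,x\rangle\big)+\tau\Big)n_k.$$

Since $\langle n_k,x\rangle=\langle n_k-n,x\rangle$ on $X$, the norm of $\sigma_{k,\tau}$ is

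$$O(\|p_k-y_0\|+\|n_k-n\|+1/k+\tau).$$

At $x=0$ the value of $F$ is the point (3.3). Hence the residual is at most $\tau$, and (1.4) holds for each large $k$ and all small $\tau$.

Let $\|x\|\le r_k$ and $0<\tau<1/(6M_k)$. Put $h=3M_k\|x\|^2+\tau$, so that $0<M_kh<1/2$. The vector $w=F(\sigma_{k,\tau},x)-p_k$ satisfies

$$\langle n_k,w\rangle=h,\qquad M_k\|w\|^2\le M_k\|x\|^2+M_kh^2<h.$$

By (2.1), $F(\sigma_{k,\tau},x)\notin Q$. Hence $\operatorname{dist}(0,D(\sigma_{k,\tau}))\ge r_k$ for all small $\tau$. ∎

**Corollary 3.1** *Let $Q$ be a closed subset of a Euclidean space, and let $y_0\in Q$.*

(a) *Suppose that $N_Q(y_0)$ contains no line, as is the case for the epigraph of a locally Lipschitz function. Then $Q$ has the directional stability property at $y_0$ if and only if it is super-regular there.*

(b) *In general, $Q\times\mathbf R_-$ has the directional stability property at $(y_0,0)$ if and only if $Q$ is super-regular at $y_0$.*

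**Proof.** Part (a) combines Theorem 3.3 with Proposition 2.2. Sufficiency in (b) follows from Theorem 3.1(a). If $Q$ has a normal–chord pair with $\langle n,u\rangle>0$, then $((n,1),(u,0))$ violates (3.4) for the product. ∎

The assumption in (a) is needed. The union of the parabolas $y_2=\pm y_1^2$ satisfies (3.4) at the origin, because its normal cone there is a line, but it is not super-regular there.

Clarke regularity is known not to imply super-regularity [14, Section 4]. The next example, which uses a parabolic scaling in the spirit of Spingarn [18], shows the consequence for a single semialgebraic inequality.

**Example 3.1** Let $Q\subset\mathbf R^3$ be the epigraph of $f(a,b)=\phi(a^2,b)$, where

$$\phi(s,b)=\frac{b^2+3s^2}{\sqrt{b^2+s^2}},\qquad\phi(0,0)=0.$$

The function $\phi$ is positively homogeneous and smooth off the origin, hence Lipschitz. Moreover,

$$\frac{\partial\phi}{\partial b}=\frac{b(b^2-s^2)}{(b^2+s^2)^{3/2}}\in[-1,1].$$

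We have $f=|b|+O(a^2)$ and $\partial f/\partial a=O(|a|)$. Hence $T_Q(0)=\{y\mid y_3\ge|y_2|\}$, and $N_Q(0)$ is its polar. Thus $Q$ is Clarke regular everywhere.

Let $F(\sigma,x)=(\sigma_1,\ x,\ \theta x+\sigma_2)$ with $\theta>0$. By Proposition 2.1, the system is regular at the origin in the direction $\bar y=(0,1,0)=(0,1,\theta)-(0,0,\theta)$.

The even function $g=\phi(1,\cdot)$ has a nondegenerate minimum at $-1$. Fix $\theta$ so small that $g(b)-\theta b$ has a strict local minimizer $b_*<0$. For $a,\tau>0$, take

$$x=a^2b_*,\qquad\sigma=\big(a,\ a^2(g(b_*)-\theta b_*)-\tau\big).$$

The residual is at most $\tau$, while $D(\sigma)$ misses a neighborhood of $x$ that does not depend on $\tau$. The point $q=(a,-a^2b_*,a^2g(b_*))$ belongs to $Q$, and $q-F(\sigma,x)=(0,2a^2|b_*|,\tau)$. So (1.4) holds for each small $a$ and all sufficiently small $\tau$. The system has no error bound in the direction $\bar y$.

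For Clarke regular sets, the failure can affect all mappings that violate Robinson's condition and all nontrivial directions at once.

**Theorem 3.4** *Let $C\subset\mathbf R^m$, $m\ge2$, be closed and convex with nonempty interior. Let $y_0$ be a boundary point of $C$, put $T=T_C(y_0)$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. Then there is a closed set $Q\subset C$ containing $y_0$ with the following properties.*

(a) *$Q$ is Clarke regular everywhere, $T_Q(y_0)=T$, and $\operatorname{dist}(y,Q)\le\omega(\|y-y_0\|)$ for all $y\in C\setminus\{y_0\}$.*

(b) *Let $G$ be any mapping that is continuously differentiable near $x_0$, with $G(x_0)=y_0$ and $\operatorname{im}G'(x_0)-T\ne\mathbf R^m$. Then $G(x)-\sigma\in Q$ is stable in a direction $\bar y$ only if $\bar y\in-\operatorname{int}T$.*

In the remaining directions the estimate is vacuous. If $\bar y\in-\operatorname{int}T$ and $U,\varepsilon,\delta$ are small, then (1.4) already implies feasibility, by the description of interior Clarke tangent vectors [16, Theorem 6.36].

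**Proof.** Choose coordinates in which $y_0=0$ and $C$ coincides near $0$ with the epigraph of a convex function $g:\mathbf R^{m-1}\to\mathbf R$. Put $S=\partial g(0)$ and $h(v)=\max_{s\in S}\langle s,v\rangle$. Then $T=\operatorname{epi}h$, and its polar is $T^\circ=\operatorname{cone}(S\times\{-1\})$.

*Construction.* Take points $a_k$ with $\|a_k\|=2^{-k}$, for $k\ge k_0$ with $k_0$ large. Choose $\lambda_k\in(0,1]$ with $\lambda_k\to0$ and $\partial g(a_k)\subset S+B_{\lambda_k/2}(0)$. Put

$$S_k=S+B_{\lambda_k}(0),\quad r_k=\min\{4^{-k},\omega(2^{-k-1})\},\quad b_k=\lambda_kr_k/4,\quad\nu_k=b_k/k^2,$$

$$\phi_k(a)=g(a_k)+b_k+\min_{s\in S_k}\big(\langle s,a-a_k\rangle+\nu_k\|s\|^2/2\big).$$

The function $\phi_k$ is continuously differentiable, and $\nabla\phi_k(a)$ is the projection of $(a_k-a)/\nu_k$ onto $S_k$. For a constant $M$ independent of $k$,

$$0\le\phi_k(a)-\big(g(a_k)+b_k-h(a_k-a)-\lambda_k\|a-a_k\|\big)\le M\nu_k.\tag{3.5}$$

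The subgradient inequality at $a_k$ gives $g(a_k)-g(a)\le h(a_k-a)+\lambda_k\|a-a_k\|/2$. For $k_0^2>M$ it follows that

$$\phi_k(a)-g(a)<2b_k-\lambda_k\|a-a_k\|/2.$$

Thus $\phi_k$ can exceed $g$ only in the interior of $B_{r_k}(a_k)$, and by less than $r_k$. These balls are disjoint. Let $f=\max\{g,\sup_k\phi_k\}$, and obtain $Q$ from $C$ by removing $\operatorname{epi}g\setminus\operatorname{epi}f$. For large $k_0$ the removed set lies well inside the coordinate neighborhood, so $Q$ is closed.

*Proof of* (a). A removed point above $B_{r_k}(a_k)$ has norm at least $2^{-k-1}$ and lies within $r_k$ of $Q$. This gives the distance estimate and, since $r_k\le4^{-k}$, the equality $T_Q(0)=T$.

Near any $a\ne0$, the function $f$ is either $g$ or the maximum of $g$ and one smooth function $\phi_k$. Hence $Q$ is Clarke regular away from $0$. The subgradients of $f$ lie in $\partial g(a)$ or in the convex hull of $\partial g(a)\cup S_k$, so they accumulate in $S$ as $a\to0$. Therefore $N_Q(0)=T^\circ$, and $Q$ is Clarke regular at $0$ as well.

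*Proof of* (b). The assumption on $G$ yields a vector $n=(s,-1)$ with $s\in S$ and $G'(x_0)^*n=0$. Let $\bar y=(v,w)\notin-\operatorname{int}T$, which means that $w\ge-h(-v)$. By Lemma 3.1, it suffices to show that $(n,\bar y)$ is a normal–chord pair.

Put $a_k'=a_k-\nu_ks$ and $t_k=b_k/k$. We have $\phi_k(a_k)\ge g(a_k)+b_k$, and the functions $\phi_k$ and $g$ are uniformly Lipschitz near $0$. Since $\nu_k$ and $t_k$ are $o(b_k)$, it follows that $f=\phi_k$ near both $a_k'$ and $a_k'+t_kv$ for large $k$.

As $\nabla\phi_k(a_k')=s$, the vector $n$ is normal to $Q$ at $p_k=(a_k',f(a_k'))$. By (3.5) and $\nu_k=o(t_k)$,

$$f(a_k'+t_kv)-f(a_k')=-t_kh(-v)+o(t_k)\le t_kw+o(t_k).$$

Thus $\operatorname{dist}(p_k+t_k\bar y,Q)=o(t_k)$, as required. ∎

With $\omega(t)=e^{-1/t}$, the sets $Q$ and $C$ have the same normal cone and the same tangent sets of every finite order at $y_0$. Consequently, no hypothesis expressed through these objects alone can replace convexity in the theorem of [1].

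## 4 Applications to Sensitivity Theory

Let $\Sigma$ be a normed space, and let $F$ have a Lipschitz-continuous derivative near $(\sigma_0,x_0)$. Fix $d\in\Sigma$, put $\bar y=-\frac{\partial F}{\partial\sigma}(\sigma_0,x_0)d$, and consider paths $\sigma(t)=\sigma_0+td+o(t)$. Throughout this section the system is regular in the direction $\bar y$.

For convex $Q$, two estimates of Bonnans and Shapiro [5, Lemmas 4.10 and 4.109] are derived in [1] from the directional stability theorem. The second holds for every closed $Q$. Indeed, if $x(t)\to x_0$ and $\operatorname{dist}(F(\sigma(t),x(t)),Q)=o(t)$, then for each $\theta>0$,

$$F(\sigma((1+\theta)t),x(t))+\theta t(\bar y+o(1))\in Q.$$

Step 1 of Lemma 2.2 uses only regularity, and gives $\operatorname{dist}(x(t),D(\sigma((1+\theta)t)))\le\kappa\theta t$ for small $t$.

The first estimate involves the residual itself. We show that it holds for all semialgebraic sets, including those of Examples 1.1 and 3.1, and that it can fail for super-regular sets. The following lemma adapts the usual curve selection proof of the Bochnak–Łojasiewicz inequality.

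**Lemma 4.1** *Let $Q$ be closed and semialgebraic. There is $\mu>0$ such that*

$$\|A^*n\|\,(t+\|\xi\|)\ge\mu t$$

*whenever $t\in(0,\mu]$, $\xi\in B_\mu(0)$, $\eta\in B_\mu(\bar y)$, and $n$ is a unit proximal normal to $Q$ at $y_0+A\xi-t\eta$.*

**Proof.** Let $\Pi$ be the orthogonal projector onto $\operatorname{im}A$, so that $\|\Pi n\|\le\mathrm{const}\,\|A^*n\|$. Let $Z$ be the set of tuples $(v,t,\eta,n,\nu)$ such that $v\in\operatorname{im}A$, $t>0$, $n$ is a unit proximal normal at $y_0+v-t\eta$, and $\|\Pi n\|(t+\|v\|)=\nu t$. By the Tarski–Seidenberg theorem, $Z$ is semialgebraic.

If the lemma fails, the closure of $Z$ contains a point $(0,0,\bar y,n_0,0)$. Here $n_0$ is a unit vector in $N_Q(y_0)\cap\ker A^*$. By the curve selection lemma [4], there is an analytic curve, with parameter $s$, that passes through this point at $s=0$ and lies in $Z$ for small $s>0$.

The curve $y_0+v-t\eta$ lies in $Q$ for these $s$, so (2.1) implies

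$$\langle n,\ \dot v-\dot t\eta-t\dot\eta\rangle=0.$$

By analyticity, $s\dot v=O(\|v\|)$, $s\dot\eta\to0$, and $s\dot t/t$ tends to a positive integer. In particular, $\langle n,s\dot v\rangle=O(\nu t)=o(t)$. Multiplying the identity by $s/t$ and letting $s\downarrow0$, we obtain $\langle n_0,\bar y\rangle=0$. This contradicts (2.2). ∎

**Theorem 4.1** *Under the assumptions of this section, let $Q$ be a closed semialgebraic subset of a Euclidean space. Then there are $\varepsilon_1,\varepsilon_2,a>0$ with the following property. For every path $\sigma(t)=\sigma_0+td+o(t)$, all sufficiently small $t>0$, and all $x$ satisfying*

$$\|x-x_0\|\le\varepsilon_1t^{1/2},\qquad\operatorname{dist}(F(\sigma(t),x),Q)\le\varepsilon_2t,\tag{4.1}$$

*one has*

$$\operatorname{dist}(x,D(\sigma(t)))\le a\left(1+\frac{\|x-x_0\|}{t}\right)\operatorname{dist}(F(\sigma(t),x),Q).\tag{4.2}$$

**Proof.** Let $L>0$ be a Lipschitz constant of $F'$ for the sum norm, and let $K=\|d\|+3$. With $\mu$ from Lemma 4.1, put

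$$\varepsilon_1^2=\frac{\mu}{24LK^2},\qquad\varepsilon_2=\frac\mu6,\qquad a=\frac5\mu.$$

Set $R=t+\|x-x_0\|$. For small $t$ we have $R^2\le2\varepsilon_1^2t$ and $2R\le\mu$. For $x'\in B_R(x)$ we have $\|x'-x_0\|\le2R$, and $(\sigma(t),x')$ is within $KR$ of $(\sigma_0,x_0)$. Hence, for small $t$,

$$\|F(\sigma(t),x')-y_0-A(x'-x_0)+t\bar y\|\le LK^2\varepsilon_1^2t+o(t)\le\frac{\mu t}{2},\tag{4.3}$$

$$\Big\|\frac{\partial F}{\partial x}(\sigma(t),x')-A\Big\|\le LKR\le\frac{\mu t}{12R}.\tag{4.4}$$

Apply Ekeland's principle to $\varphi=\operatorname{dist}(F(\sigma(t),\cdot),Q)$ on $B_R(x)$, with starting point $x$ and slope $\mu t/(5R)$. We obtain $\hat x$ with $\varphi(\hat x)\le\varphi(x)$ and

$$\|\hat x-x\|\le\frac{5R}{\mu t}\varphi(x)<R.\tag{4.5}$$

Suppose that $\varphi(\hat x)>0$. Let $p\in Q$ be nearest to $F(\sigma(t),\hat x)$, and let $n$ be the corresponding unit proximal normal. By (4.1) and (4.3), $p=y_0+A(\hat x-x_0)-t\eta$ with $\eta\in B_\mu(\bar y)$. Lemma 4.1 and (4.4) give

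$$\Big\|\Big(\frac{\partial F}{\partial x}(\sigma(t),\hat x)\Big)^*n\Big\|\ge\frac{\mu t}{3R}-\frac{\mu t}{12R}=\frac{\mu t}{4R}.$$

The left-hand side is the norm of the derivative at $\hat x$ of $\|F(\sigma(t),\cdot)-p\|$. This function majorizes $\varphi$ and equals it at $\hat x$. So $\varphi$ decreases from $\hat x$ faster than the slope $\mu t/(5R)$ allows.

Thus $\hat x\in D(\sigma(t))$, and (4.2) follows from (4.5). ∎

**Example 4.1** Let $Q\subset\mathbf R^2$ be the epigraph of

$$f(x)=x^2\ln(1/|x|)\,\big(2+\sin(5\ln|x|)\big),\qquad f(0)=0.$$

The function $f$ is continuously differentiable, so $Q$ is super-regular everywhere. Let $F(\sigma,x)=(x,\sigma)$ and $\sigma(t)=t$. By (2.2), the system is regular at the origin in the direction $\bar y=(0,-1)$.

For $0<x<1$, the derivative of $\ln f$ with respect to $s=\ln x$ is

$$2+\frac1s+\frac{5\cos5s}{2+\sin5s}.$$

It changes sign infinitely often as $s\to-\infty$. Since $f$ is analytic for $x>0$, it has strict local minimizers $x_k\downarrow0$, and $x_k^2/f(x_k)\to0$.

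Given $\varepsilon_1,\varepsilon_2>0$, fix a large $k$, take $x=x_k$, and let $t\uparrow f(x_k)$. Then (4.1) holds and the right-hand side of (4.2) tends to zero. The left-hand side stays away from zero, because $x_k$ is a local minimizer. So (4.2) fails for arbitrarily small $t$, whatever the constants.

Outside the convex setting, therefore, neither the directional stability property nor the sensitivity estimate (4.2) implies the other.
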